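# Capacity of Feedback Systems with Saturating Analogue Transmitters

Claude

*Autonomous unpublished manuscript*

*Abstract*–We study a transmitter that only scales, shifts and saturates a stored signal. The channel has unit Gaussian noise, peak amplitude $A$ and noiseless feedback. Suppose that the message is stored as a fixed number $d$ of real values and that the gains are set in advance, as in the classical linear feedback schemes. We prove that the reliable rate is at most $d$ times the binary-input capacity, hence at most $d$ bits per cycle at any SNR. The bound holds for every constellation, offset control, decoder and continuous monotone saturating amplifier. It is exact for $d=1$, and for every $d$ as $A\to\infty$. For the scalar limiter with adaptively controlled gain, channel capacity is attained if and only if $A\le A_1\approx1.666$, and the loss grows as $\frac12\ln\ln\ln A$ nats. With adaptive gain and an error-function amplifier, the loss tends to zero at high SNR.

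*Index Terms*— Feedback systems, analogue transmission, over-modulation, peak constraint, strong converse, information limits.

## I. Introduction

A basic promise of feedback is that a very simple transmitter can work at the Shannon boundary. The Schalkwijk–Kailath scheme [2],[3] stores one real number, subtracts an offset and amplifies the difference by a preset gain. Its extensions to coloured noise store a fixed number of real values [4],[5]. All these schemes assume an amplifier with unlimited linear range.

Platonov [1] put saturation into the model and asked whether such a transmitter can still reach capacity. He regarded the non-linear problem as intractable and solved a linearized one, in which over-modulation has a fixed small probability in each cycle. The resulting gains do not depend on the observations. The resulting rate is $\frac12\ln(1+A^2/\alpha^2)$ per cycle, where $\alpha$ is the saturation factor. This leaves open which rates are possible when over-modulation is counted as part of the channel and the error probability must vanish.

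In this paper we treat the non-linear model directly, with noiseless feedback. There are three results.

1. With preset gains, each stored real number supports at most one bit per cycle, however large $A$ is. For one stored number, the capacity is exactly that of binary antipodal signalling (Theorem 1).
2. With adaptive gain, the scalar limiter of [1] reaches channel capacity exactly when binary signalling already does (Theorem 2).
3. At high SNR, the adaptive limiter sends an uncoded Gaussian sample at the rate $\ln A-\frac12\ln(2\ln\ln A)+o(1)$, and no scalar constellation gains asymptotically more than one bit. A suitable soft amplifier closes the gap to capacity asymptotically (Theorem 3).

Earlier limitations of linear feedback schemes have other causes. Noisy feedback reduces their rate to zero [7], while a peak limit on block energy preserves it [6]. Closest to Theorem 1 in form is the result of Houri, Merhav and Sabag [8], that linear schemes with sublinear embedding dimension miss capacity under deterministic noise. Posterior matching [9],[10] does handle peak-limited channels, but it reshapes the transmitter characteristic in every cycle.

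The intuition that a saturated sensor reports only a sign, so that its range must be adapted, is familiar from quantized control [11],[12]. The difficulty here is that the gain sequence is arbitrary. It may return to coarse scales to recover from over-modulation, and the constellation may be designed to help it.

Section II describes the system. Section III proves the upper bound for preset gains, and Section IV constructs systems that attain it. Section V treats adaptive gains. Section VI contains concluding remarks.

## II. Functioning and Formal Description of the System

The transmitting unit holds a point $x\in\mathbb R^d$ during $n$ cycles. In cycle $k$, the emitted and received signals are

$$X_k=A\,g(\langle M_k,x\rangle-B_k),\qquad Y_k=X_k+\xi_k. \tag{1}$$

The $\xi_k$ are independent standard Gaussian variables, with density $\phi$ and distribution function $\Phi$. The characteristic $g$ is continuous and non-decreasing, with $g(\pm\infty)=\pm1$. The modulator of [1] has $d=1$ and the *limiter* $\operatorname{sat}(u)=\max(-1,\min(1,u))$.

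The offset $B_k$ is any measurable function of $Y^{k-1}=(Y_1,\dots,Y_{k-1})$. The gains $M_k\in\mathbb R^d$ are *preset* if they are deterministic, and *adaptive* if they may also depend on $Y^{k-1}$. The whole system may depend on $n$. Rates are in nats per cycle.

**Definition.** A *coded* system has $x$ uniform on a finite constellation $\mathcal X\subset\mathbb R^d$. It achieves rate $R$ if $\liminf n^{-1}\ln|\mathcal X|\ge R$ and $P(\hat x_n\ne x)\to0$. The supremum of such rates is $C_d^{\rm pre}(A)$ for preset gains, and $C^{\rm ad}(A)$ for adaptive gains with $d=1$.

**Definition.** An *uncoded* system has $d=1$ and $x\sim N(0,1)$. It achieves rate $R$ if $P(|x-\hat x_n|>e^{-nR})\to0$. The corresponding suprema are $R^{\rm pre}(A)$ and $R^{\rm ad}(A)$.

An uncoded system gives a coded one of the same rate. Take $\lfloor e^{nR}/3\rfloor$ points of spacing $3e^{-nR}$ in $[0,1]$, with a uniform random shift. The density of the transmitted point is at most a constant times $\phi$, so some shift has vanishing error. Hence

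$$R^{\rm pre}\le C_1^{\rm pre},\qquad R^{\rm pre}\le R^{\rm ad}\le C^{\rm ad}\le C, \tag{2}$$

where $C=C(A)$ is the capacity under the constraint $|X|\le A$. Feedback does not increase $C$.

Let $C_b=C_b(A)\le\ln2$ be the capacity with inputs $\pm A$, and let $Q_b(y)=\frac12[\phi(y-A)+\phi(y+A)]$. We use three known facts.

- The input law attaining $C$ is unique and has finite support [13].
- It is uniform on $\{\pm A\}$ if and only if $A\le A_1\approx1.666$ [14].
- The capacity satisfies [15]

$$C(A)\le\ln\bigl(1+2A/\sqrt{2\pi e}\bigr). \tag{3}$$

**Remark.** In [1], an independent noise $v_k$, which includes the feedback noise, is added to $x$. Our upper bounds remain valid in that case: once $v_k$ is revealed to the receiver, it is part of the offset. Our constructions require $v_k=0$.

## III. Information Limit for Preset Gains

**Theorem 1.** *Let $g$ be continuous and non-decreasing with $g(\pm\infty)=\pm1$, and let $d\ge1$ be fixed.*

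*(a) For every $A>0$, $C_d^{\rm pre}(A)\le d\,C_b(A)$. At any higher rate, the error probability tends to one.*

*(b) For every $A>0$, $C_1^{\rm pre}(A)=R^{\rm pre}(A)=C_b(A)$.*

*(c) $\lim_{A\to\infty}C_d^{\rm pre}(A)=d\ln2$.*

This section proves (a). We arrange the constellation in a tree and measure the receiver's knowledge by a depth in that tree. A cycle can do better than binary signalling only when its gain fits the current depth, and a preset gain fits only a few depths. We show that the noise prevents the receiver from staying at those depths.

### A. The channel as a random quantizer

We use Wilson's layered coupling [16]. Let $\Delta/2$ have density $2r^2\phi(r)$ for $r>0$, and let $V$ be independent and uniform on $[0,1]$. The breakpoints $\Delta(V+i)$, $i\in\mathbb Z$, divide the line into intervals closed on the left. For an input $X$, let $Y$ be the midpoint of its interval.

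Given $\Delta$, the difference $Y-X$ is uniform on $[-\Delta/2,\Delta/2]$. Averaging over $\Delta$ makes it standard Gaussian. We realize (1) in this way, with independent pairs $\omega_k=(\Delta_k,V_k)$.

The mean number of breakpoints in $[-A,A]$ is $2A\,E[1/\Delta]=2A\phi(0)\le A$. With some probability $\beta>0$ there are none, and we call the cycle *blank*.

Almost surely, no breakpoint equals $\pm A$. For a breakpoint $t\in(-A,A)$, the set $\{u:Ag(u)\ge t\}$ is a half-line $[u_t,\infty)$. Thus $Y_k$ is determined by $\omega_k$ and the signs of the affine functions

$$x\mapsto\langle M_k,x\rangle-B_k-u_t .$$

We call these functions the *tests* of cycle $k$.

### B. A tree of cells

An affine function *splits* a set if its sign, taken in $\{-,0,+\}$, is not constant there. Matoušek's partition theorem [17, Thm. 3.1] gives the following. For integers $2\le s<N$, any $N$ points of $\mathbb R^d$ can be divided into classes with sizes in $[s,2s)$ so that every affine function splits $O_d((N/s)^{1-1/d})$ classes. For $d=1$, consecutive blocks have this property.

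Let $q\ge2$. Take $s=\lceil N/q\rceil$, or take singletons if $N\le q$. We obtain at most $q$ classes. Those split by a given affine function contain at most a fraction $\theta=\kappa q^{-1/d}$ of the points, where $\kappa$ depends only on $d$.

Fix $\delta,\varepsilon\in(0,1)$ and a large integer $T$, and put

$$q=\lceil e^{dT(C_b+3\delta)}\rceil,\qquad\text{so that}\qquad\theta\le\kappa e^{-T(C_b+3\delta)}<1. \tag{4}$$

Apply the partition repeatedly to $\mathcal X$. This gives nested cells $\mathcal X=c_0(x)\supset c_1(x)\supset\cdots$, which eventually equal $\{x\}$. There are at most $q^j$ cells of level $j$. A split cell has a split parent. So for $x$ uniform on a cell of level $j$,

$$P\{\text{a given affine function splits }c_{j+i}(x)\}\le\theta^i. \tag{5}$$

The divergence $D(N(v,1)\|Q_b)$ is continuous in $v$ and equals $C_b$ at $v=\pm A$. Also, $g$ is uniformly continuous. We can therefore choose $K,\sigma>0$, independently of $T$, such that

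$$\begin{aligned}|u|>K&\ \Rightarrow\ D\bigl(N(Ag(u),1)\,\|\,Q_b\bigr)\le C_b+\delta,\\ |u-u'|\le\sigma&\ \Rightarrow\ \tfrac12A^2(g(u)-g(u'))^2\le\delta.\end{aligned} \tag{6}$$

Let $w_k(c)$ be the diameter of $\{\langle M_k,x'\rangle:x'\in c\}$.

**Definition.** Cycle $k$ is *fitted to $x$ at level $j$* if $w_k(c_j(x))>\sigma$ and $w_k(c_{j+1}(x))\le2K$.

Fix $k$, and let $J\ge1$ be the first level with $w_k(c_J(x))\le2K$. All fitted levels are at least $J-1$. If level $J+i$ is fitted, then $c_{J+i}(x)$ is split by one of at most $2K/\sigma+1$ parallel affine functions determined by $c_J(x)$. By (5), the mean number of fitted levels is at most

$$2+(2K/\sigma+1)\,\theta/(1-\theta)\le3$$

for large $T$.

Adding fewer than $T$ cycles, assume $n=mT$. Group the cycles into *frames* $r=0,\dots,m-1$ of length $T$. Let $\mathcal N(x)$ be the set of pairs $(r,j)$ such that some cycle of frame $r$ is fitted to $x$ at level $j$. Then

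$$E|\mathcal N(x)|\le3n. \tag{7}$$

Since the gains are preset, $\mathcal N(x)$ does not depend on the noise. Whether it contains $(r,j)$ is determined by $c_{j+1}(x)$.

### C. Progress during one frame

Put $G_0=0$. Let $G_{r+1}$ be the least $j>G_r$ such that no test of frame $r$ splits $c_j(x)$. Let $\mathcal F_r$ be generated by $\omega_1,\dots,\omega_{rT}$, the level $G_r$ and the cell $c_{G_r}(x)$.

For fixed $\omega$, induction on the cycles shows that all points of $c_{G_r}(x)$ produce the same $Y^{rT}$ and the same $G_1,\dots,G_r$. Hence $(\mathcal F_r)$ is a filtration, it determines the past outputs, and

$$\text{given }\mathcal F_r,\ x\text{ is uniform on }c_{G_r}(x). \tag{8}$$

Put $D_r=G_{r+1}-G_r$ and $j_0=\lceil A^2/C_b\rceil$, and define the events

$$N_r=\{(r,G_r)\in\mathcal N(x)\},\qquad \mathcal E_r=\{D_r>j_0\}\cup\bigl(\{D_r>1\}\setminus N_r\bigr).$$

**Lemma 1.** *For all $T$ larger than a constant depending only on $g,A,d,\delta,\varepsilon$, we have $E[e^{D_r}1_{\mathcal E_r}\mid\mathcal F_r]\le\varepsilon/2$.*

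*Proof.* Condition on $\mathcal F_r$. Number the cycles of the frame $1,\dots,T$, and write $c^i=c_{G_r+i}(x)$.

Let $\psi_k^i(x,y^{k-1})$ be the probability, over $\omega_k$, that a test of cycle $k$ splits $c^i$. By (5), its mean over $x$ is at most $A\theta^i$ for every fixed $y^{k-1}$. The likelihood ratio of the outputs given $x$, relative to pure noise, has second moment at most $e^{TA^2}$ under pure noise. The Cauchy–Schwarz inequality gives

$$P(D_r>i)\le\sum_kE\,\psi_k^i(x,Y^{k-1})\le T\bigl(e^{TA^2}A\theta^i\bigr)^{1/2}.$$

By (4) and the choice of $j_0$, it follows that $E[e^{D_r};D_r>j_0]\to0$ as $T\to\infty$. It remains to show that $P(\{D_r>1\}\setminus N_r)\to0$.

Call cycle $k$ *wide* if $w_k(c^0)>\sigma$. Fix a point $x_0\in c^0$ and define an output law $Q$ that does not depend on $x$. In wide cycles $Q$ uses $Q_b$. In the other cycles it uses the conditional output law that $x_0$ would produce. Put

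$$\Lambda_k=\ln\frac{p(Y^k\mid x)}{Q(Y^k)}.$$

Let $\rho$ be the first wide cycle with $|\langle M_k,x\rangle-B_k|\le K$, or $\infty$ if there is none. The event $\{k<\rho\}$ is determined by $(x,Y^{k-1})$. On this event, (6) shows that $\Lambda_k-\Lambda_{k-1}$ has conditional mean at most $C_b+\delta$. The increment is $2A$-Lipschitz in $Y_k$, so its conditional variance is at most $4A^2$. By Kolmogorov's martingale inequality, except with probability $4A^2/(T\delta^2)$,

$$\Lambda_k\le T(C_b+2\delta)\quad\text{for all }k<\rho. \tag{9}$$

Adjoin the two functions $\langle M_k,\cdot\rangle-B_k\pm K$ to the tests of cycle $k$. Outside $N_r$, every wide cycle has $w_k(c^1)>2K$. In that case, $\rho=k$ implies that one of the two added functions splits $c^1$.

Thus, on $\{D_r>1\}\setminus N_r$, there is a first cycle $k$ whose enlarged set of tests splits $c^1$, and $k\le\rho$. If (9) holds, it applies to $\Lambda_{k-1}$. Changing the law of $Y^{k-1}$ to $Q$ and using (5), we obtain

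$$P(\{D_r>1\}\setminus N_r)\le\frac{4A^2}{T\delta^2}+T\,e^{T(C_b+2\delta)}(A+2)\,\theta .$$

This tends to zero by (4). ∎

**Intermediate conclusion.** Apart from rare exceptions, a frame advances the receiver by one level. It can do better only when the receiver is at one of the prescribed positions in $\mathcal N(x)$.

### D. Loss of fitting

Fix $T$ as above and put $Z_r=G_r-(1+\varepsilon)r$. The *height* of a pair $(r,j)$ is $\zeta=j-(1+\varepsilon)r$. By the definition of $\mathcal E_r$,

$$e^{Z_{r+1}-Z_r}\le e^{-\varepsilon}+e^{D_r}1_{\mathcal E_r}+e^{j_0}1_{N_r}. \tag{10}$$

Note that $e^{-\varepsilon}+\varepsilon/2\le1$. Choose $L\ge1$ so large that

$$e^{-L}(1+e^{j_0}L^2)\le\tfrac14,\qquad 9T(L+j_0)/L^2\le\varepsilon. \tag{11}$$

Divide the transmission into *stages*. Put $\tau_0=0$. Let $\tau_{i+1}$ be the first $r\in(\tau_i,m]$ with $Z_r\ge Z_{\tau_i}+L$, or $\infty$ if there is none. For $\tau_i<\infty$, write $z=Z_{\tau_i}$ and define

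$$W_i=\sum_{(r,j)\in\mathcal N(x):\ \zeta<z+L}\min(1,e^{\zeta-z}).$$

The values $Z_{\tau_i}$ are separated by at least $L$. So each pair contributes at most $1+(1-e^{-L})^{-1}\le3$ to $\sum_iW_i$, and (7) gives

$$E\sum_iW_i\le9n. \tag{12}$$

Call stage $i$ *sparse* if $E[W_i\mid\mathcal F_{\tau_i}]\le L^2$.

**Lemma 2.** *Given $\mathcal F_{\tau_i}$, a sparse stage is the last one with probability at least $p=\frac12\beta^{4L^2T}$.*

*Proof.* Condition on $\mathcal F_{\tau_i}$. Call a frame $r$ of this stage *forced* if $Z_r\ge z$ and $N_r$ occurs. This is decided by $x$ and the noise before the frame. Define $\tilde P$ by drawing the noise of each forced frame conditionally on all its cycles being blank. If $F$ is the number of forced frames, then

$$d\tilde P/dP\le\beta^{-TF},\qquad F\le W_i .$$

The event $N_r$ is determined by $c_{G_r+1}(x)$, and $G_{r+1}\ge G_r+1$. Thus the factor that frame $r$ contributes to $d\tilde P/dP$ is $\mathcal F_{r+1}$-measurable. Therefore (8) holds under $\tilde P$ as well. In particular, $\tilde EW_i\le L^2$.

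A forced frame has no tests, so $D_r=1$. Given $x$ and the past, every other frame has its original law. By (10) and Lemma 1, during the stage,

$$\tilde E[e^{Z_{r+1}}\mid\mathcal F_r]\le e^{Z_r}+e^{j_0}e^{Z_r}1_{\{Z_r<z\}}\,\tilde P(N_r\mid\mathcal F_r).$$

On $N_r$, the number $Z_r$ is the height of a pair in $\mathcal N(x)$, and different frames give different pairs. Summing up to $\min(\tau_{i+1},m)$, we obtain

$$e^L\,\tilde P(\tau_{i+1}<\infty)\le1+e^{j_0}\tilde EW_i .$$

By (11), $\tilde P(\tau_{i+1}<\infty)\le\frac14$. By Markov's inequality, $\tilde P(F>4L^2)\le\frac14$. So the event $\{\tau_{i+1}=\infty,\ F\le4L^2\}$ has $\tilde P$-probability at least $\frac12$, and hence $P$-probability at least $p$. ∎

*Proof of Theorem 1(a).* Only one stage is the last. By Lemma 2, the mean number of sparse stages is therefore at most $1/p$. By (12), the mean number of other stages is at most $9n/L^2$.

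Each stage raises $Z$ by at most $L$ plus the increment $D_r$ of its final frame. Using Lemma 1 and (11),

$$EZ_m\le(L+j_0)\Bigl(\frac1p+\frac{9n}{L^2}\Bigr)+\sum_rE[D_r1_{\mathcal E_r}]\le2\varepsilon m$$

for large $m$, since $p$ does not depend on $m$. Thus $E(G_m-m)\le3\varepsilon m$. As $G_m\ge m$, Markov's inequality gives

$$P\{G_m>(1+\delta)m\}\le3\varepsilon/\delta .$$

By (8), any decoder succeeds with conditional probability at most $1/|c_{G_m}(x)|$. For a fixed level $j$, we have $E[1/|c_j(x)|]\le q^j/|\mathcal X|$. Hence

$$P(\hat x_n=x)\le3\varepsilon/\delta+q^{(1+\delta)m}/|\mathcal X|. \tag{13}$$

Given $R>dC_b$, choose $\delta$ with $d(1+\delta)(C_b+4\delta)<R$. For large $T$ we have $q\le e^{dT(C_b+4\delta)}$, so the last term of (13) tends to zero. Since $\varepsilon$ is arbitrary, so does the probability of success. ∎

## IV. Systems with Preset Gains that Attain the Limit

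### A. One stored number: proof of Theorem 1(b)

By (2) and part (a), it suffices to prove $R^{\rm pre}\ge C_b$. First allow an ideal comparator, and use Horstein's rule [9]: $X_k=A\operatorname{sgn}(x-t_k)$, where $t_k$ is the posterior median. After $n$ cycles, the ratio of posterior to prior density at $x$ is

$$\prod_k\frac{\phi(Y_k-X_k)}{Q_b(Y_k)}=\prod_k\frac2{1+e^{-2X_kY_k}}.$$

The variables $X_kY_k$ are i.i.d., and the logarithm of each factor has mean $C_b$. So the ratio exceeds $e^{n(C_b-\delta)}$ with probability tending to one.

The points $t_1,\dots,t_n$ divide the line into at most $n+1$ intervals, and the ratio is constant on each. Hence, with probability tending to one, the interval containing $x$ has prior mass at most $e^{-n(C_b-\delta)}$ and length at most $e^{-n(C_b-2\delta)}$. The receiver finds this interval by bisection, repeating each comparison $\lceil\sqrt n\rceil$ times. This takes $o(n)$ cycles and has vanishing error probability.

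Finally, replace the comparator by $Ag(M(x-t_k))$ with a constant gain $M$. For fixed $n$ and $M\to\infty$, the joint density of $x$ and the outputs converges almost everywhere, hence in $L^1$. A sufficiently large preset $M=M(n)$ therefore achieves the same rate. ∎

### B. Several stored numbers: proof of Theorem 1(c)

The upper bound follows from (a). In the construction, a few cycles of each frame carry all the new data. The remaining cycles repair errors, one coordinate at a time, by backtracking as in [18].

*Constellation.* Fix $b\ge1$ and use $m$ frames of $b+3d+1$ cycles. The message consists of binary strings $s_1,\dots,s_d$, where $s_j$ has blocks $a_{j,1},\dots,a_{j,m}\in\{0,1\}^b$. Let $s_j^r$ be its first $r$ blocks, and let $s^r$ be the concatenation $s_1^r\cdots s_d^r$.

Choose reals $u_a$, increasing in the lexicographic order of $a\in\{0,1\}^b$, with distinct values $g(u_a)$. With $h_j=(m+1)^{d-j}$ and a small $\eta>0$, store

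$$x_j=\sum_{i=1}^m\eta^{ih_j}u_{a_{j,i}} .$$

*Gains.* Frame $r=1,\dots,m$ uses two kinds of preset gain.

A *direct* cycle applies the gain $\eta^{-rh_j}$ to $x_j$ alone. If the receiver knows $s_j^{r-1}$, the offset cancels the earlier blocks. The signal is then $Ag(u_{a_{j,r}}+O(\eta))$, which identifies $a_{j,r}$.

A *comparison* cycle applies a large multiple of the functional

$$\sum_j\eta^{r(h_1+\dots+h_{j-1})}x_j .$$

In this sum, the exponents of $\eta$ increase strictly along the blocks of $s^r$. All later blocks have still larger exponents, because $h_j>m\sum_{l>j}h_l$. For small $\eta$, the functional therefore orders the messages lexicographically by $s^r$. By choosing the offset, the receiver can compare $s^r$ with any word, and the answer is sent with amplitude at least $A/2$. Two comparisons decide whether a word is a prefix of $s^r$.

There is $\gamma>0$, depending only on $g$ and $b$, such that all the readings just described are correct when $|\xi_k|<\gamma A$ throughout the frame. Call such a frame *quiet*.

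*Receiver.* It keeps guesses $\hat s_j$, initially empty, and performs three steps in frame $r$.

1. In $d$ direct cycles, it extends every guess of full length $(r-1)b$ by one block.
2. In $2d$ comparison cycles, it asks for each $j$ whether $\hat s_1\cdots\hat s_j$ is a prefix of $s^r$. It selects the first $j$, if any, for which the answer is no or $\hat s_j$ is shorter than $rb$.
3. If the answer was no, it deletes the last $b+1$ bits of $\hat s_j$, or all bits if there are fewer. Otherwise it uses $b+1$ comparisons to append the next $b+1$ bits, not exceeding length $rb$.

*Analysis.* After frame $r$, let the longest common prefix of $\hat s_j$ and $s_j$ have length $rb-l_j$, and let $\hat s_j$ have $e_j$ further bits. Put

$$\varphi_j=l_j+(2b+1)e_j,\qquad H=(2b+1)(2b+2),\qquad\Psi=\sum_j(H+1)^{d-j}\varphi_j .$$

No $\varphi_j$ grows by more than $H$ in any frame.

In a quiet frame, all strings before the selected one finish with $\varphi=0$. For the selected string, appending lowers $l_j$ by one. Deleting lowers $e_j$ by at least one and raises $l_j$ by at most $2b$. In both cases $\varphi_j$ falls by at least one. Since

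$$(H+1)^{d-j}-H\sum_{i>j}(H+1)^{d-i}=1,$$

a quiet frame either lowers $\Psi$ by at least one or ends with $\Psi=0$. Any other frame raises $\Psi$ by at most $(H+1)^d$.

Frames are quiet independently, with probability tending to one as $A\to\infty$. For large $A$, the process $\Psi$ is thus dominated by a reflected random walk with negative drift, and is bounded in probability.

Fix the last $\lceil\sqrt m\rceil$ bits of each string in advance. The error probability then tends to zero, and the rate tends to $db\ln2/(b+3d+1)$. Letting $A\to\infty$ and then $b\to\infty$ proves (c). ∎

**Summary.** With preset gains, a reliable rate of $R$ bits per cycle requires at least $R$ stored real numbers. At sufficiently high SNR, any integer greater than $R$ suffices.

## V. Efficiency of Systems with Adaptive Gain

Now let $d=1$. In the upper bounds for the limiter we may assume $M_k>0$. A negative gain is removed by symmetry. A cycle with zero gain can be simulated by the receiver, and the randomness used for this can be fixed by averaging.

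### A. When the Shannon boundary is attained

**Theorem 2.** *Let $g=\operatorname{sat}$ and $d=1$. If $A\le A_1$, then $R^{\rm ad}=C^{\rm ad}=C$. If $A>A_1$, then $R^{\rm ad}\le C^{\rm ad}<C$.*

*Proof.* The first claim follows from Theorem 1(b) and (2).

Let $A>A_1$. The optimal input law is symmetric by uniqueness, and it is not binary. So it has atoms $a_1<a_2<a_3<\cdots$, at least three in number, and $|a_2|<A$. Let $f$ be its quantile function. Thus $f=a_1$ on $(0,\gamma_1)$ and $f=a_2$ on $(\gamma_1,\gamma_2)$, where $\gamma_2<1$.

By Fano's inequality and the chain rule, $2C^{\rm ad}\le\sup I(x;Y_1,Y_2)$, where the supremum is over all priors and two-cycle systems. Suppose that some sequence of systems has $I(x;Y_1,Y_2)\to2C$. Then

$$I(X_1;Y_1)\to C,\qquad I(X_2;Y_2\mid Y_1)\to C .$$

In each system, write $x$ as a non-decreasing function of a variable $U$ uniform on $(0,1)$. Then $X_1$ is a non-decreasing function of $U$, and so is $X_2$ given $Y_1=y$.

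Mutual information is weakly continuous on the compact set of input laws, and its maximizer is unique. Hence $X_1(u)\to f(u)$ at the continuity points of $f$. The posterior density of $U$ given $Y_1=y$ then converges in $L^1$ to one proportional to $\phi(y-f(u))$. Denote the limiting distribution function by $F_y$.

The densities of $Y_1$ have a common positive lower bound. So, along a subsequence, $I(X_2;Y_2\mid Y_1=y)\to C$ for almost every $y$. For such $y$, the same argument gives $X_2(u)\to f(F_y(u))$ for all but finitely many $u$.

As $y$ increases, $F_y(\gamma_1)$ decreases continuously and strictly from $1$ to $0$. Choose an admissible $y$ just beyond the point where $F_y(\gamma_1)=\gamma_2$. Then

$$\gamma_1<F_y(\gamma_1)<\gamma_2<F_y(\gamma_2).$$

Take $u_1<\gamma_1<u_2<u_3<\gamma_2$, with $u_1,u_2$ close to $\gamma_1$ and $u_3$ close to $\gamma_2$. At the corresponding points $x_1\le x_2\le x_3$,

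$$X_1\to(a_1,a_2,a_2),\qquad X_2\to(a_2,a_2,a'),\quad a'>a_2 .$$

The limiter is Lipschitz, and it is linear near the level $a_2$. The first limit therefore gives $M_1(x_3-x_2)\to0$, while $M_1(x_2-x_1)$ stays away from zero. So eventually $x_3-x_2<x_2-x_1$. The second limit gives the opposite inequality, a contradiction. ∎

### B. High SNR

Put $\alpha=\sqrt{2\ln\ln A}$.

**Theorem 3.** *Let $d=1$ and $A\to\infty$.*

*(a) For $g=\operatorname{sat}$,*

$$R^{\rm ad}(A)=\ln(A/\alpha)+o(1),\qquad R^{\rm ad}(A)\le C^{\rm ad}(A)\le\ln(2A/\alpha)+o(1).$$

*(b) For $g=2\Phi-1$, both $R^{\rm ad}(A)$ and $C(A)$ equal $\ln(2A/\sqrt{2\pi e})+o(1)$.*

*Proof of the lower bounds.* Let $f(u)=A\operatorname{sat}(u/(\alpha+3))$ in case (a), and $f(u)=A(2\Phi(u)-1)$ in case (b). For large $A$ and $|u|<\alpha+3$, both satisfy

$$\sqrt A\le f'(u)\le A,\qquad|(\ln f')'(u)|\le\alpha+3. \tag{14}$$

The receiver keeps a stack of settings $(M,t)$, starting from $(1/n,0)$. The signal is $f(U)$, where $U=M(x-t)$ for the top setting.

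- If $|Y|\le f(\alpha+2)$, the receiver computes $\hat u=f^{-1}(Y)$ and pushes the setting $(Mf'(\hat u),\,t+\hat u/M)$.
- Otherwise it removes the top setting, unless that is the initial one.

The final estimate is the value of $t$ on top of the stack.

Call a setting *good* if $|U|\le\alpha+1$, and a cycle *quiet* if $|\xi|\le\alpha$. Let $\ell$ count the cycles that are not quiet, and put $\mu=P(|\xi|>\alpha)\le1/(\alpha\ln A)$. With probability tending to one as $n\to\infty$, the initial setting is good and $\ell\le2\mu n$.

By (14), a quiet cycle with a good setting results in a push. Any push in a quiet cycle has $|U|<\alpha+3$ and $|U-\hat u|\le\alpha/\sqrt A$. By the mean value theorem, the new setting has

$$U'=f'(\hat u)(U-\hat u)=-\xi+O(\alpha^3/\sqrt A), \tag{15}$$

so it is good. Thus at most $\ell$ settings that are not good are ever created. A cycle without a push either is not quiet or removes such a setting. So there are at most $2\ell$ cycles without a push.

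Let $M^*$ be the gain of the highest good setting in the final stack. At most $3\ell$ pushes fail to contribute to $M^*$, and each multiplies the gain by a factor in $[\sqrt A,A]$.

For all but $6\ell+1$ values of $k$, both cycles $k-1$ and $k$ are quiet pushes. For those $k$, (14), (15) and the evenness of $f'$ give $\ln f'(\hat u_k)=\ln f'(\xi_{k-1})+o(1)$. By the law of large numbers, with probability tending to one,

$$n^{-1}\ln M^*\ge E[\ln f'(\xi);|\xi|\le\alpha]-O(\mu\ln A)-o(1). \tag{16}$$

The gains above $M^*$ in the stack increase geometrically, so the final error is $O(\alpha/M^*)$. The right side of (16) is $\ln(A/\alpha)-o(1)$ in case (a). In case (b) it is $\ln(2A/\sqrt{2\pi e})-o(1)$, which with (2) and (3) proves (b).

*Proof of the upper bounds in (a).* Divide $(-A,A)$ into $N$ equal cells. Let $S_k$ identify the cell of $X_k$, with two extra values for $X_k=\pm A$. Add an arbitrary cycle to define $S_{n+1}$. Then

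$$I(x;Y^n)\le\ln(N+2)+\sum_{k=1}^nI(x;Y_k,S_{k+1}\mid Y^{k-1},S^k). \tag{17}$$

Fix the conditioning in one term. If $S_k$ indicates saturation, the term is at most $\ln(N+2)$. Otherwise $X_k$ is an invertible affine function of $x$, and the following lemma applies. It is proved in Appendix A.

**Lemma 3.** *Let $X$ lie in an interval of length $2A/N$, and let $Y=X+\xi$. Let $J(Y)$ be any bounded interval depending on $Y$, divided into $N$ equal cells. Let $S$ identify the cell containing $X$, or the side of $J(Y)$ on which $X$ lies. As $A\to\infty$, uniformly in $J$ and the law of $X$:*

*(i) if $\varepsilon\in(0,1)$ is fixed and $N=\lceil2A/((1-\varepsilon)\alpha)\rceil$, then $I(X;Y,S)\le\ln N+o(1)$;*

*(ii) if $N=\lceil\sqrt A\rceil$ and $X$ has a log-concave density, then $I(X;Y,S)\le\ln(A/\alpha)+o(1)$.*

Part (i), (17) and Fano's inequality give the bound on $C^{\rm ad}$, since $\varepsilon$ is arbitrary.

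For Gaussian $x$, the conditioning in (17) restricts $x$ to an interval on which all earlier signals are affine in $x$. The conditional law is then a truncated Gaussian, so (ii) applies.

Finally, the event $|x-\hat x_n|\le e^{-nR}$ has probability at most $e^{-nR}$ under the product of the marginal laws of $x$ and $Y^n$. By data processing, an uncoded system of rate $R$ has $I(x;Y^n)\ge nR-o(n)$. This gives the bound on $R^{\rm ad}$. ∎

**Summary.** With adaptive gain and an uncoded sample, the rate formula of [1] is asymptotically exact at the saturation factor $\alpha=\sqrt{2\ln\ln A}$. The limiter falls short of capacity by $\frac12\ln\ln\ln A+O(1)$, even with the best scalar constellation.

## VI. Concluding Remarks

Two features of the classical analogue feedback design become costly once saturation is counted. Preset gains limit the reliable rate to one bit per cycle for each stored number. A characteristic that is linear up to saturation causes a loss that grows without bound, though very slowly, even when the scalar gain is adaptive. When both features are changed as in Theorem 3(b), a transmitter with no converter or coder approaches the peak-limited capacity at high SNR.

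These results concern $n\to\infty$ at fixed $A$. They do not exclude higher rates over a limited number of cycles, and the block length required by our proof of Theorem 1(a) is very large. We have not determined $C_d^{\rm pre}(A)$ for $d\ge2$ at finite $A>A_1$. Nor have we decided whether a constellation can gain any part of the one bit allowed by Theorem 3(a).

## Appendix A

We prove Lemma 3. Since $S$ is a function of $(X,Y)$,

$$I(X;Y,S)=I(X;Y)+H(S\mid Y).$$

*Part (i).* Let $\nu=P(X\notin J(Y))$. The support of $X$ has length at most $(1-\varepsilon)\alpha$, so $I(X;Y)\le\ln\alpha$. Also,

$$H(S\mid Y)\le\ln3+(1-\nu)\ln N .$$

The claim is immediate unless $\nu\le\ln(3\alpha)/\ln N$, which we now assume.

Let $X'$ be a copy of $X$ independent of $(X,\xi)$. If $|y-X|\le\varepsilon\alpha/2$, then $|y-X'|\le(1-\varepsilon/2)\alpha$, and so

$$\phi(y-X)\le(\ln A)^{(1-\varepsilon/2)^2}\phi(y-X').$$

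Consequently,

$$P(X'\notin J(Y))\le P(|\xi|>\varepsilon\alpha/2)+(\ln A)^{(1-\varepsilon/2)^2}\nu\le\eta^2, \tag{A.1}$$

where $\eta=(\ln A)^{-c}$ for some $c=c(\varepsilon)>0$.

Let $K$ be the closed interval between the $\eta$- and $(1-\eta)$-quantiles of $X$. An interval that does not contain $K$ misses mass at least $\eta$. By (A.1), $P(K\not\subset J(Y))\le\eta$. Thus the event $\mathcal G=\{X\in K\subset J(Y)\}$ has probability at least $1-3\eta$.

Divide $K$ into $h=\lceil\alpha^2\rceil$ equal parts. Let $S'$ identify the part containing $X$, with one extra value for $X\notin K$. On $\mathcal G$, each part meets at most $N/h+2$ cells of $J(Y)$. Therefore

$$\begin{aligned}H(S')&\le\ln(h+1),\\ I(X;Y\mid S')&\le(\alpha/h)^2+2\eta\ln\alpha,\\ H(S\mid Y,S')&\le H(1_{\mathcal G})+\ln(N/h+2)+3\eta\ln h .\end{aligned}$$

The sum of the left sides bounds $I(X;Y,S)$. The sum of the right sides is $\ln N+o(1)$.

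*Part (ii).* Let $p$ be the density of $X$, and let $\bar p=\sup p$. A log-concave density satisfies $\operatorname{Var}X\le\bar p^{-2}$ [19, Lemma 5.5]. If $\bar p>A^{-1/4}$, then $I(X;Y,S)\le\frac34\ln A+O(1)$, which suffices. Assume therefore that $\bar p\le A^{-1/4}$.

Unimodality gives $\int|p(y-t)-p(y)|\,dy\le2\bar p|t|$. Hence the density $p(y-t)\phi(t)$ of $(Y,\xi)$ is at total variation distance $\tau\le A^{-1/4}$ from the product $p(y)\phi(t)$.

Regard $S$ as a function of $(Y,\xi)$. Write the two laws as mixtures with a common component of weight $1-\tau$. By concavity of conditional entropy, their values of $H(S\mid Y)$ differ by at most $\tau\ln(N+2)+H_2(\tau)=o(1)$, where $H_2$ is the binary entropy.

Under the product law, given $Y$, the variable $S$ quantizes a standard Gaussian with $N$ equal cells on some interval $J'$. We claim that its entropy is at most

$$\tfrac12\ln(2\pi e)+\ln\frac N{2\alpha}+o(1). \tag{A.2}$$

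Let $\nu$ be the Gaussian mass outside $J'$. The entropy is at most $\ln3+(1-\nu)\ln N$, so (A.2) holds if $\nu>\ln(6\alpha)/\ln N$.

Otherwise $\nu\le(\ln A)^{-1+o(1)}$, which forces $|J'|\ge(2-o(1))\alpha$. Extend the cells over the whole line; this can only increase the entropy. The cell index plus an independent variable uniform on $[0,1]$ has differential entropy equal to the entropy of the index. Its standard deviation is at most $N/|J'|+1$. The Gaussian maximum-entropy bound now gives (A.2).

Finally, (3) applied to the peak amplitude $A/N$ gives

$$I(X;Y)\le\ln(2A/N)-\tfrac12\ln(2\pi e)+o(1).$$

Adding (A.2) yields $I(X;Y,S)\le\ln(A/\alpha)+o(1)$. ∎
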